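# A Short Proof of the Consistency of Slope Minima

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Chen cluster data around the local minima of the slope, the squared norm of the density gradient. Their main theorem says that a kernel density estimator recovers the number of these minima and locates them at the rate of second-derivative estimation. We give a short, self-contained proof. One compactness argument places all estimated minima near true ones, and one inequality then gives existence, uniqueness and the error bound. The original statement does not say where the minima are counted. We prove it on every compact region with no minimum on its boundary, and show that the unrestricted count can be wrong.

**Keywords:** mode-clustering; slope function; kernel density estimator; strong convexity

## 1. Introduction

Mode-clustering groups observations by the density mode to which gradient ascent carries them [1]. Zhang and Chen [2] refined this method by descending the slope $s=\|\nabla p\|^2$ of the density $p$. Each cluster then belongs to a local minimum of $s$, so the basic statistical question is whether these minima can be estimated. Their Theorem 1 addresses this question.

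The proof in [2] takes the matching of true and estimated minima from the proof of a theorem in [3], under an extra separation condition. It then obtains the rate by expanding the estimated gradient, inverting a random Hessian and bounding a remainder. We replace both parts by a direct argument that uses only calculus and a variance computation.

The paper makes three contributions:

- We prove the theorem without quoting any stability result, and without the separation condition or the entropy condition of [2] (Theorem 1).
- We deduce the result for all slope minima at once under the assumptions of [2] (Corollary 1).
- We show that the count fails if it includes the flat minima created by extreme observations, so some restriction on it is unavoidable (Proposition 1).

*Related work.* The closest results are [2,3]. The stability of all critical points of a Morse function is proved in [4–6]; the treatment in [6] uses the Poincaré–Hopf theorem and a homotopy proof of the Morse lemma. For minima alone, [7,8] split the region of small gradient into components and classify them by curvature, and [8] uses strong convexity for uniqueness. The textbook argument applies the implicit function theorem at every critical point, bounds the gradient elsewhere, checks that indices are preserved, and then estimates the displacement. In our proof, saddles and maxima are never located or matched, and existence, uniqueness and the rate do not need separate arguments.

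The ingredients are known, and our contribution is the way they are combined. The function $q_f$ below is a variant of the optimality measure of Nesterov and Polyak [9]. Inequality (A1) is the standard error bound for strongly convex functions [10]. Minimizing over a closed ball is a common device; see Lemma 1 of [6]. The bias and variance calculation is classical [11], and Lemma A1 consists of two interpolation inequalities of Gagliardo–Nirenberg type [12]. Spurious modes in the tails of kernel estimators are also well known [13,14]. We prove everything that we use.

*Outline.* Section 2 recalls the setting and the original statement. Section 3 states and discusses the results, and Section 4 concludes. The proofs are in Appendix A.

## 2. Review of Slope Minima

Let $X_1,\dots,X_n$ be independent with density $p$ on $\mathbb R^d$, and let $\Omega$ be the interior of the support of $p$. For a bandwidth $0<h\le1$, put

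$$\hat p_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad s=\|\nabla p\|^2,\qquad \hat s_n=\|\nabla\hat p_n\|^2 .$$

A kernel $K$ is understood to satisfy $\int K=1$, $\int uK(u)\,du=0$ and $\int(1+\|u\|^2)|K(u)|\,du<\infty$. This is the usual convention behind an $O(h^2)$ bias, and it is implicit in [2].

We write $\lambda_f(x)$ for the smallest eigenvalue of $\nabla^2f(x)$, and $\|f\|_{4,\max}=\max_{|\alpha|=4}\sup_{\mathbb R^d}|\partial^\alpha f|$. Matrices carry the operator norm, and $B(x,r)$ is a closed ball. Local minima are unconstrained and need not be strict.

Theorem 1 of [2] assumes that $p$ and $K$ have four bounded continuous derivatives, that $K$ satisfies a VC-type entropy condition, and that $s$ is Morse (its Hessian is nonsingular at critical points). It also assumes the following, which is condition (A1) in that paper.

**(S)** There are $\lambda_0,\eta_1>0$ such that $\lambda_s\ge\lambda_0$ at the local minima of $s$, and every $x$ with $\|\nabla s(x)\|\le\eta_1$ and $\lambda_s(x)\le-\lambda_0/2$ is within $\lambda_0/(2dc_1)$ of one of them. Here $c_1$ bounds the derivatives of $s$ up to order three.

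The conclusion is that, for small $\|\hat p_n-p\|_{4,\max}$, the functions $s$ and $\hat s_n$ have equally many local minima, matched at distance $O(h^2)+O_P((nh^{d+4})^{-1/2})$.

This statement needs a domain. The derivatives of $p$ vanish outside $\Omega$, so every point there is a degenerate critical point of $s$. The Morse condition and the minima in (S) can therefore only refer to $\Omega$ or a part of it. Section 3.2 shows that counting over all of $\Omega$ is still too much.

## 3. Theory

Fix a compact set $D\subset\mathbb R^d$. Let $\mathcal S$ and $\hat{\mathcal S}$ be the sets of local minima of $s$ and $\hat s_n$ that lie in $D$, and let

$$\Delta_n=\max_{1\le|\alpha|\le3}\ \sup_{x\in D}|\partial^\alpha\hat p_n(x)-\partial^\alpha p(x)| .$$

**Assumptions.**

**(P)** The derivatives of $p$ of orders $0$ to $4$ are continuous and bounded on $\mathbb R^d$.

**(L)** The Hessian of $s$ is nonsingular at each critical point in $D$, and no local minimum of $s$ lies on $\partial D$.

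**(K)** The derivatives of the kernel $K$ of orders $0$ to $4$ are continuous and bounded on $\mathbb R^d$.

A minimum on $\partial D$ is excluded because an arbitrarily small perturbation could move it out of $D$. Saddles and maxima on $\partial D$ are allowed, and $\partial D$ need not be smooth.

### 3.1. Estimation Consistency

**Theorem 1** (Consistency of slope minima)**.** *Assume (P), (L) and (K). There are $\varepsilon,r,C>0$, depending only on $p$, $K$ and $D$, such that if $\|\hat p_n-p\|_{4,\max}\le\varepsilon$ or $\Delta_n\le\varepsilon$, then:*

- *$|\mathcal S|=|\hat{\mathcal S}|<\infty$;*
- *each $m\in\mathcal S$ has exactly one local minimum $\hat m$ of $\hat s_n$ within distance $r$, the map $m\mapsto\hat m$ is a bijection from $\mathcal S$ to $\hat{\mathcal S}$, and*

$$\begin{aligned}\|\hat m-m\|&\le C\Big(\|\nabla\hat p_n(m)-\nabla p(m)\|+\|\nabla p(m)\|\,\|\nabla^2\hat p_n(m)-\nabla^2p(m)\|\Big)\\&=O(h^2)+O_P\left(\sqrt{\frac1{nh^{d+4}}}\right).\end{aligned}\tag{1}$$

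As in [2], the conclusions hold on the event that $\hat p_n$ is close to $p$. The order of the bound in (1) holds unconditionally. Entropy conditions serve to make the event likely [15] and play no part in the theorem itself.

The bound involves the estimation error only at the fixed point $m$, so no logarithm appears. When $m$ is a critical point of $p$, the second term vanishes, and the proof gives the faster rate $O(h^2)+O_P((nh^{d+2})^{-1/2})$ known for modes [3]. The expansion in [2] omits this term, which is needed at minima with $s(m)>0$.

The proof rests on the function

$$q_f(x)=\max\{\|\nabla f(x)\|,\,-\lambda_f(x)\}.\tag{2}$$

It vanishes at every local minimum of $f$, and for a Morse function it vanishes nowhere else. Saddles and maxima can thus be treated together with the noncritical points.

We now return to the assumptions of [2]. Let $\mathcal S_\Omega$ be the set of all local minima of $s$ in $\Omega$. Only the first clause of (S) is used, and the support need not be compact.

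**Corollary 1.** *Assume (P) and (K), that $s$ is Morse on $\Omega$, and that $\lambda_s\ge\lambda_0>0$ on $\mathcal S_\Omega$. Then $\mathcal S_\Omega$ is finite. When $\|\hat p_n-p\|_{4,\max}$ is small enough, both conclusions of Theorem 1 hold with $\mathcal S=\mathcal S_\Omega$ and with either of the following choices of $\hat{\mathcal S}$:*

*(i) the local minima of $\hat s_n$ in any fixed compact $D\subset\Omega$ whose interior contains $\mathcal S_\Omega$;*

*(ii) all local minima of $\hat s_n$ in $\mathbb R^d$ at which $\lambda_{\hat s_n}\ge\lambda_0/2$.*

Thus the location claim of [2] holds for every true minimum, and the count is correct once flat minima in the tails are left out. Since $\mathcal S_\Omega$ is finite, the Hausdorff distance between $\mathcal S_\Omega$ and $\hat{\mathcal S}$ also has the order in (1).

### 3.2. Failure of the Unrestricted Count

**Proposition 1.** *Let $d=1$, let $K$ be Gaussian, and let $h=n^{-1/12}$. For each of $\Omega=(-3,3)$ and $\Omega=\mathbb R$, there is a density such that:*

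- *(P) and (S) hold, $s$ is Morse on $\Omega$, and $|\mathcal S_\Omega|=1$;*
- *$\|\hat p_n-p\|_{4,\max}\to0$ in probability;*
- *with probability tending to one, $\hat s_n$ has at least two strict local minima in $\Omega$.*

The restriction on the count is therefore a necessary correction to the statement, whichever proof is used.

## 4. Conclusions

The consistency of slope minima follows from a lower bound on $q_s$ away from the minima, one convexity inequality near them, and a bias and variance calculation at finitely many points. The matching needs only three derivatives of the estimator to be close to those of $p$, and it applies to any smooth density estimator. The form of the kernel estimator matters only for the rate.

## Appendix A. Proofs

Write $g=\nabla p$ and $H=\nabla^2p$, and let $\hat g$ and $\hat H$ be their counterparts for $\hat p_n$.

The following lemma lets us avoid adding any hypothesis to those of [2]. Theorem 1 does not need it if closeness is assumed for all derivatives up to order four and the kernel is Gaussian or compactly supported.

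**Lemma A1.** *Let $f\in C^4(\mathbb R^d)$ be integrable, with $\|f\|_{4,\max}<\infty$.*

*(a) For $|\alpha|\le3$, $x\in\mathbb R^d$ and $R>0$,*

$$|\partial^\alpha f(x)|\le C_d\Big(R^{-d-|\alpha|}\int_{B(x,R)}|f|+R^{4-|\alpha|}\|f\|_{4,\max}\Big).$$

*(b) For $|\alpha|\le2$, we have $\int(\partial^\alpha f)^2\le\|\partial^{2\alpha}f\|_\infty\int|f|$.*

**Proof of Lemma A1:** (a) Let $T$ be the cubic Taylor polynomial of $u\mapsto f(x+Ru)$ at $0$. Taylor's theorem gives

$$\int_{B(0,1)}|T|\le R^{-d}\int_{B(x,R)}|f|+C_d'R^4\|f\|_{4,\max}.$$

All norms on cubic polynomials are equivalent, so a constant multiple of the left side bounds each coefficient $R^{|\alpha|}\partial^\alpha f(x)/\alpha!$.

(b) Let $Q_t^\alpha$ be $\partial^\alpha$ with each derivative replaced by a centered difference quotient of step $t$. The function $f$ is integrable and, by (a), bounded. A change of variables therefore gives $\int(Q_t^\alpha f)^2=(-1)^{|\alpha|}\int f\,Q_t^{2\alpha}f$. Since $Q_t^{2\alpha}f$ is an average of translates of $\partial^{2\alpha}f$, this is at most $\|\partial^{2\alpha}f\|_\infty\int|f|$. Let $t\to0$ and apply Fatou's lemma. □

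We always have $\int|\hat p_n-p|\le1+\int|K|$. Taking $R$ large in (a) shows that if $\|\hat p_n-p\|_{4,\max}$ is small enough, then all lower derivatives of $\hat p_n-p$ are uniformly small on $\mathbb R^d$. It thus suffices to prove Theorem 1 for small $\Delta_n$.

**Proof of Theorem 1:**

*Step 1: Localization.* The function $q_s$ in (2) is continuous and nonnegative, and it vanishes on $\mathcal S$. Conversely, if $x\in D$ and $q_s(x)=0$, then $\nabla s(x)=0$ and (L) gives $\lambda_s(x)>0$, so $x\in\mathcal S$. Hence $\mathcal S=\{x\in D:q_s(x)=0\}$ is a compact subset of the open set $\{\lambda_s>0\}\cap\operatorname{int}D$. By compactness, there are $r,\lambda>0$ and $0<\eta\le\min\{\lambda,\lambda r/2\}$ such that:

- each ball $B(m,r)$ with $m\in\mathcal S$ lies in $D$, and $\lambda_s\ge2\lambda$ on it;
- $q_s\ge\eta$ on $\{x\in D:\operatorname{dist}(x,\mathcal S)\ge r\}$.

Let $f\in C^2(\mathbb R^d)$ satisfy $\|\nabla f-\nabla s\|<\eta$ and $\|\nabla^2f-\nabla^2s\|<\eta$ on $D$. Then $|\lambda_f-\lambda_s|<\eta$ and $|q_f-q_s|<\eta$ on $D$. A local minimum $x\in D$ of $f$ has $q_f(x)=0$. Thus $q_s(x)<\eta$, and $x$ lies in one of the balls.

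*Step 2: Matching.* Fix $m\in\mathcal S$, and let $\hat m$ minimize $f$ over $B(m,r)$. For every $y$ in this ball, minimality gives $\langle\nabla f(\hat m),y-\hat m\rangle\ge0$. Since $\lambda_f\ge\lambda$ on the segment from $\hat m$ to $y$,

$$\lambda\|y-\hat m\|^2\le\langle\nabla f(y)-\nabla f(\hat m),\,y-\hat m\rangle\le\|\nabla f(y)\|\,\|y-\hat m\|.\tag{A1}$$

Taking $y=m$, where $\nabla s(m)=0$, gives

$$\|\hat m-m\|\le\|\nabla f(m)\|/\lambda<r/2.\tag{A2}$$

So $\hat m$ is interior to the ball and is a local minimum of $f$. Inequality (A1) also shows that every critical point $y$ of $f$ in the ball equals $\hat m$. By Step 1, $m\mapsto\hat m$ maps $\mathcal S$ onto the set of local minima of $f$ in $D$.

In the case $f=s$, this uniqueness says that distinct points of $\mathcal S$ are more than $r$ apart. Hence $\mathcal S$ is finite, and (A2) makes $m\mapsto\hat m$ injective for every admissible $f$.

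*Step 3: Rate.* The entries of $\nabla s=2Hg$ and of $\nabla^2s$ are polynomials in the derivatives of $p$ of orders $1$ to $3$, which are bounded. So $f=\hat s_n$ is admissible when $\Delta_n$ is small, and this proves the matching. At $m\in\mathcal S$ we have $Hg=0$, and therefore

$$\nabla\hat s_n=2\hat H(\hat g-g)+2(\hat H-H)g .$$

Since $\|\hat H(m)\|\le\|H(m)\|+d\Delta_n$, the inequality in (1) follows from (A2).

Finally, let $|\alpha|\le2$. Differentiating the convolution $\mathbb E\hat p_n$ and expanding $\partial^\alpha p$ to first order, with $\int uK(u)\,du=0$, gives

$$\mathbb E\,\partial^\alpha\hat p_n(m)-\partial^\alpha p(m)=\int K(u)\big[\partial^\alpha p(m-hu)-\partial^\alpha p(m)\big]du=O(h^2).$$

By independence,

$$\operatorname{Var}\partial^\alpha\hat p_n(m)\le\frac{\|p\|_\infty\int(\partial^\alpha K)^2}{nh^{d+2|\alpha|}},$$

and the integral is finite by Lemma A1(b). Chebyshev's inequality gives the order in (1). □

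**Proof of Corollary 1:** The derivatives of $p$ of order at most three vanish outside $\Omega$. They also tend to zero at infinity: in Lemma A1(a), let $\|x\|\to\infty$ and then $R\to0$. The same two facts hold for $\nabla^2s$. Hence, for $0<t<1$, the set $D_t=\{\lambda_s\ge t\lambda_0\}$ is a compact subset of $\Omega$ whose interior contains $\mathcal S_\Omega$.

Every compact set of this kind satisfies (L) with $\mathcal S=\mathcal S_\Omega$. Theorem 1 therefore gives finiteness and (i).

When $\|\hat p_n-p\|_{4,\max}$ is small, Lemma A1(a) and (P) give $|\lambda_{\hat s_n}-\lambda_s|\le\lambda_0/4$ on $\mathbb R^d$, so

$$D_{3/4}\subset\{\lambda_{\hat s_n}\ge\lambda_0/2\}\subset D_{1/4}.$$

By (i), the first and last sets each contain exactly $|\mathcal S_\Omega|$ local minima of $\hat s_n$. All three sets thus contain the same ones, which proves (ii). □

**Proof of Proposition 1:**

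*The densities.* For $\Omega=\mathbb R$, take the Cauchy density $p(x)=c/(1+x^2)$.

For $\Omega=(-3,3)$, we shorten its tails. Choose a smooth $w>0$ on $[1,3)$ that equals $((1+x^2)^{-1})''$ near $1$ and $(e^{-1/(3-x)})''$ near $3$, with

$$\int_1^3w(t)\,dt=\int_1^3(t-1)w(t)\,dt=\tfrac12 .$$

To obtain $w$, start from a positive function with these end pieces and a very small integral. Then add suitable positive multiples of two narrow bumps centered at $3/2$ and $5/2$. Let $p$ be the even density equal to $c/(1+x^2)$ on $[0,1]$, to $c\int_x^3(t-x)w(t)\,dt$ on $[1,3]$, and to $0$ beyond. The pieces join smoothly, and $p(x)=ce^{-1/(3-x)}$ just to the left of $3$.

*The assumptions.* In both cases every derivative of $p$ is bounded, and $p'<0<p''$ on $\Omega\cap[1,\infty)$. So $s'=2p'p''$ vanishes in $\Omega$ only at $0$ and $\pm1/\sqrt3$, where

$$s''(0)=8c^2,\qquad s''(\pm1/\sqrt3)=-\tfrac{243}{64}c^2>-4c^2 .$$

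Thus $s$ is Morse on $\Omega$ and $\mathcal S_\Omega=\{0\}$. Take $\lambda_0=8c^2$. The compact set $\{s''\le-\lambda_0/2\}$ contains no zero of $s'$, so (S) holds for small $\eta_1$.

*Closeness.* The bias of $\hat p_n^{(4)}$ is uniformly $O(h^2)$. The empirical characteristic function has variance at most $1/n$ at each point, so Fourier inversion gives

$$\mathbb E\big\|\hat p_n^{(4)}-\mathbb E\hat p_n^{(4)}\big\|_\infty\le\frac1{2\pi\sqrt n}\int t^4e^{-h^2t^2/2}\,dt=O(n^{-1/2}h^{-5})\to0 .$$

*The extra minimum.* In the Cauchy case, let $I=[n^{3/4},\infty)$. Then $\mathbb P(X_1\in I)\sim cn^{-3/4}$ and $\sup_Ip\le cn^{-3/2}$. In the other case, let $I=[3-u,3]$ with $u=1/(0.99\log n)$. Then $\mathbb P(X_1\in I)\sim cu^2n^{-0.99}$ and $\sup_Ip=cn^{-0.99}$ for large $n$. In both cases,

$$n\,\mathbb P(X_1\in I)\to\infty,\qquad 4\sqrt h\,n^2\,\mathbb P(X_1\in I)\sup_Ip\to0 .$$

The second quantity bounds the expected number of pairs of observations in $I$ at distance at most $2\sqrt h$. So, with probability tending to one, the two largest observations lie in $I$ and are more than $2\sqrt h$ apart. Their midpoint $z$ is then farther than $\sqrt h$ from every observation, and for large $n$,

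$$\hat p_n(z)\le\frac{K(h^{-1/2})}{h}<\frac{K(0)}{nh}\le\min_i\hat p_n(X_i).$$

Since $\hat p_n$ vanishes at infinity, it has a local maximum on each side of $z$. Both lie in $[\min_iX_i,\max_iX_i]\subset\Omega$, because $\hat p_n'\ne0$ outside this interval. They are zeros of $\hat s_n$, which is nonnegative, analytic and not identically zero. Hence they are strict local minima of $\hat s_n$. □
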